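# Inner Variation Cannot Be Eliminated: The Minimax Test Error of Byzantine-Robust Federated Learning over Non-i.i.d. Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning over non-i.i.d. data when a fraction $\alpha$ of the workers are Byzantine and know the samples of the regular workers. For $\mu$-strongly convex costs, variance reduction removes the inner variation $\sigma$ from the training error. It leaves a floor of order $\alpha\delta^2/\mu$, where $\delta$ is the outer variation. We show that no method can guarantee the same for the test error. For large local sample sizes, we determine the minimax test error up to absolute constants, in every dimension and for every condition number $\kappa$. In high dimension it is

$$\frac{\delta^2}{\mu}\Big[\alpha+\min\Big\{\alpha\sqrt\kappa+\alpha^2\kappa,\ \Big(\frac{\alpha\sigma}{\delta}\Big)^{2/3}+\frac{\alpha\sigma}{\delta}\Big\}\Big].$$

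This value is attained by an efficient method that resamples workers into groups, trains each group in isolation, and aggregates the models with the geometric median.

## I. Introduction

In federated learning, a central node trains a model on data held by many workers. Some workers may be Byzantine: they collude, know the state of the whole system, and send arbitrary messages. Such messages are hard to recognize because regular messages also vary. Samples on one worker differ from each other, which is the *inner variation*. Workers also have different distributions, which is the *outer variation*.

Peng, Wu, Ling and Chen [1], building on [2] and [3], treat the two separately. Resampling reduces the outer variation, SAGA eliminates the inner variation, and the geometric median aggregates the messages. The optimal training error is now known to be of order $\alpha\delta^2/\mu$ [3], [4]. It depends on neither the inner variation, the condition number nor the dimension.

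The purpose of training, and the quantity measured in the experiments of [1], is performance on new data. An omniscient attacker knows where the finite training set misrepresents the underlying distributions. The outer variation gives it room to move the model in such a direction. This paper determines how much damage is unavoidable.

### A. Our contributions

**C1)** We determine the minimax test error up to absolute constants, jointly in the Byzantine fraction, the two variations, the condition number and the dimension. It can exceed $\alpha\delta^2/\mu$ by an arbitrarily large factor. The excess persists as the sample size and the dimension grow proportionally.

**C2)** We give an efficient method that is optimal in high dimension. Its resampling size balances two errors and can be much smaller than the largest tolerable size. A second, information-theoretic method is optimal in the remaining dimensions.

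**C3)** If only the variance of the stochastic gradients is bounded, we show that the high-dimensional minimax error is of order $(\alpha\sqrt\kappa+\alpha^2\kappa)\delta^2/\mu$ for every positive variance, however small.

### B. Related works

The floor $\alpha\delta^2/\mu$ is attained for the training cost in [4], and with acceleration in [5]. It is also attained for the test cost if every round uses fresh samples that the attacker cannot foresee [6]. Our lower bound contradicts none of these results. In particular, [1] bounds the outer variation of the sample averages at every point, whereas we bound that of the distributions.

For fixed i.i.d. samples, [7] and [8] use uniform convergence and obtain bounds that grow with the dimension. The closest work is [9]. For strongly convex $G$-Lipschitz costs, it bounds the generalization gap of robust gradient descent by a quantity with non-vanishing part $O(\sqrt\alpha G^2/\mu)$. Its lower bounds concern particular algorithms. Ours hold for all algorithms, and our upper bound is $O(\alpha^{2/3}G^2/\mu)$ when $\sigma,\delta=O(G)$. Data-aware and data-oblivious attacks are compared for other tasks in [10], [11].

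Several of our tools come from earlier work. Medians of separately trained models appear in [12], [13], and expanders assign redundant computation in [14]. Our hard costs adapt the examples of [15], [16], in which a costly direction is missed by every sample. We also use the stability argument of [15], Gibbs distributions as in private optimization [17], and the nonnegativity of Bregman divergences as in [18].

## II. Problem Formulation and Preliminaries

There are $W$ workers, indexed by $\mathcal W$. An unknown set $\mathcal B$ of at most $B$ workers is Byzantine. The other $R$ workers form the regular set $\mathcal R$. Throughout, $B\ge1$ and $\alpha:=B/W\le1/3$.

After $\mathcal B$ is fixed, every regular worker $w$ draws $J$ samples from its distribution $\mathcal D_w$, all independently. Put $n:=WJ$. For a known cost $\ell(x;z)$ with $x\in\mathbb R^p$, define

$$f_w(x):=\frac1J\sum_{j=1}^J\ell(x;z_{w,j}),\qquad F_w(x):=\mathbb E_{z\sim\mathcal D_w}\ell(x;z),\qquad F:=\frac1R\sum_{w\in\mathcal R}F_w .$$

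Let $x^*$ minimize $F$, and put $F^*:=F(x^*)$. The *test error* of an output $\hat x$ is $F(\hat x)-F^*$.

A method is any randomized interactive protocol. The Byzantine workers know the distributions and all regular samples. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants, and $C,C_1,C_2$ for absolute constants.

**Geometric median.** The geometric median of $z_1,\dots,z_W$ minimizes the sum of distances to these points. We use a deterministic form of its concentration property [2].

**Property 1.** *If $|\mathcal C|\ge2W/3$, then for every $z$,*

$$\|\mathrm{geomed}(\{z_g\})-z\|\le\frac6W\sum_{g\in\mathcal C}\|z_g-z\|.$$

Indeed, let $D$ be the left-hand side. Comparing the sums of distances at the median and at $z$ gives $(2|\mathcal C|-W)D\le2\sum_{g\in\mathcal C}\|z_g-z\|$.

**Resampling.** Resampling with $s$-replacement forms $W$ groups of $s$ workers and uses every worker $s$ times, counting repetitions. We fix one good outcome.

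**Property 2.** *For every integer $s\ge1$ there is an average $M$ of $s$ permutation matrices of order $W$ such that $\|Mv\|\le2\|v\|/\sqrt s$ whenever $\sum_wv_w=0$.*

This is trivial for $s\le4$. For larger $s$ it follows from [19, Theorem 1.1], which gives a sum of $s$ permutation matrices with nontrivial singular values at most $2\sqrt{s-1}$.

**Gibbs densities.** We need the following standard facts [20].

**Property 3.** *Let $P\propto e^{-V}$ be a density on $\mathbb R^p$, with $V$ being $\gamma$-strongly convex.*

- *(a) $\mathrm{Var}_P(h)\le\gamma^{-1}\mathbb E_P\|\nabla h\|^2$.*
- *(b) $\frac\gamma2W_2^2(Q,P)\le\mathrm{KL}(Q\|P)\le\frac1{2\gamma}\mathbb E_Q\|\nabla\log(Q/P)\|^2$, where $W_2$ is the Wasserstein distance.*
- *(c) $P(h-\mathbb E_Ph>r)\le e^{-\gamma r^2/2}$ for $1$-Lipschitz $h$ and $r\ge0$.*
- *(d) $\mathbb E_P(V-\min V)\le2p$, and $P(V-\min V>2(p+u))\le e^{-u}$.*

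For (d), translate so that $\min V=V(0)=0$. Convexity gives $V(x/2)\le V(x)/2$, and hence $\mathbb E_Pe^{V/2}\le2^p$. Then apply Jensen's and Markov's inequalities.

## III. Algorithm Development

A robust method makes two kinds of error. It gives too little weight to unusual regular workers, and it lets Byzantine workers displace the model. The second error can be far more costly, because the attacker chooses its direction. We describe the trade-off by a parameter $K\ge1$:

$$t_K:=\min\{\alpha K,1\},\qquad \nu_K:=\frac{\alpha\delta}{\sqrt{t_K}},\qquad \Gamma_K:=\min\Big\{\kappa,\frac{\sigma}{\nu_K}\Big\}.\tag{1}$$

The constants $\mu,L,\kappa,\delta,\sigma$ are defined in Section IV-A. Informally, down-weighting a fraction $t_K$ of the workers limits the displacement to order $\nu_K/\mu$. Note that

$$K^2\nu_K^2=\max\{\alpha K,\alpha^2K^2\}\,\delta^2\ge t_K\delta^2\ge\alpha\delta^2,\qquad \nu_K\ge\alpha\delta.\tag{2}$$

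Our first method resamples workers once, before training. Group $g$ has the training cost $\tilde f_g:=\sum_wM_{gw}f_w$. It is *clean* if row $g$ of $M$ vanishes on $\mathcal B$. Each group trains with its own iterate, so the attacker has no influence on a clean group.

**Algorithm 1: Resample, train in isolation, and refine.** The input is an integer $s\ge1$ with $s\alpha\le1/3$, and $M$ from Property 2.

1. Every group $g$ returns $x_g=\arg\min\tilde f_g$. Groups that are not clean may return anything.
2. Compute $x_{\rm med}=\mathrm{geomed}(\{x_g\})$. Let $\mathcal K$ index the $\lceil W/2\rceil$ models nearest to it. Set
$$x^0=\frac1{|\mathcal K|}\sum_{g\in\mathcal K}x_g,\qquad \rho=4s\alpha\max_{g\in\mathcal K}\|x_g-x_{\rm med}\|.$$
3. For $j=0,\dots,\lceil\kappa\rceil-1$, collect messages $v_w^j$, which equal $\nabla f_w(x^j)$ for regular $w$. Let $x^{j+1}$ be the projection of
$$x^j-\frac1L\,\mathrm{geomed}\Big(\Big\{\sum_wM_{gw}v_w^j\Big\}_g\Big)$$
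onto the ball of radius $\rho$ around $x^0$.
4. Output the average of $x^1,\dots,x^{\lceil\kappa\rceil}$.

Step 1 can be run with SAGA [21], keeping one gradient table per group. Step 3 is the aggregation rule of [1], confined to a small ball.

In lower dimension it pays to randomize the output, which limits how precisely the attacker can aim. Let $f_w^1$ and $f_w^2$ be the average costs on two disjoint sets of $\lfloor J/2\rfloor$ samples of worker $w$. For weights $a\in[0,1]^{\mathcal W}$, write $|a|=\sum_wa_w$ and $f_a^h=\sum_wa_wf_w^h/|a|$. With $m:=\lceil4/\alpha\rceil$, call $a$ *admissible* if its entries are multiples of $1/m$ and

$$|a|\ge\Big(1-\frac{9\alpha}4-\frac{t_K}{12}\Big)W.\tag{3}$$

**Algorithm 2: Sample from the overlap of Gibbs densities.** The input is $K\ge1$.

1. Collect all samples, replacing invalid messages by arbitrary samples.
2. Set $I=p/K^2+W\log((m+1)J)$ and $\lambda=\mu I/\nu_K^2$. For admissible $a$ and $h=1,2$, let $P_a^h$ be the probability density proportional to $e^{-\lambda f_a^h}$.
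3. Output a random point with density proportional to
$$q(x):=\min_{\mathcal B'\subseteq\mathcal W,\ |\mathcal B'|=B}\ \ \max_{a\text{ admissible},\ a=0\text{ on }\mathcal B'}\ \min\{P_a^1(x),P_a^2(x)\}.$$

Algorithm 2 serves to establish the statistical limit. It transmits the data and is not computationally efficient.

## IV. Theoretical Analysis

### A. Assumptions

**Assumption 1** (Strong convexity and smoothness). For every $z$, the cost $\ell(\cdot;z)$ is $\mu$-strongly convex and has $L$-Lipschitz gradients. We put $\kappa:=L/\mu$.

**Assumption 2** (Outer variation). For some $\delta>0$ and all $x$,
$$\frac1R\sum_{w\in\mathcal R}\|\nabla F_w(x)-\nabla F(x)\|^2\le\delta^2.$$

**Assumption 3** (Inner variation). For every regular $w$, almost every $z\sim\mathcal D_w$ and all $x$,
$$\|\nabla\ell(x;z)-\nabla F_w(x)\|\le\sigma.$$

The *minimax test error* is

$$\mathcal E^*:=\sup_\ell\ \inf_{\text{method}}\ \sup_{\mathcal B,\ \{\mathcal D_w\},\ \text{attack}}\mathbb E[F(\hat x)-F^*],$$

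with the suprema taken under these assumptions. We are interested in the error that survives large samples, so the main theorem assumes

$$J\ge\alpha^{-3}(1+\sigma/\delta)^4.\tag{4}$$

This condition involves neither $p$ nor $\kappa$.

### B. Concentration properties

The first lemma shows that the ball in Algorithm 1 is small and contains a good point.

**Lemma 1.** *Let Assumptions 1–3 hold and $J\ge\sigma^2/\delta^2$. In Algorithm 1 there is a random point $\bar x$ with $\|\bar x-x^0\|\le\rho$ such that*

$$\mathbb E[F(\bar x)-F^*]\lesssim\frac{\delta^2}{\mu s},\qquad \mathbb E\rho^2\lesssim\frac{s\alpha^2\delta^2}{\mu^2}.$$

Thus a larger $s$ improves $\bar x$ but gives the attacker more room.

The next two lemmas concern Algorithm 2, under Assumptions 1–3 and (4). They show that the attacker cannot remove too much mass from $q$, and that very little mass lies on bad points. Put

$$\varepsilon_K:=\frac{\nu_K^2}{\mu}\Big(K^2+\Gamma_K\frac{p}{nK^2}\Big).$$

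**Lemma 2.** *For every $y\ge1$ there is an event $\mathcal G_y$, determined by the regular samples and of probability at least $1-e^{-y}$, on which $\int q\ge e^{-C_1yI}$ under every attack.*

**Lemma 3.** *For every $y\ge1$ and every admissible $a$ supported on $\mathcal R$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal G_y}\int_{\{F-F^*>C_2y^2\varepsilon_K\}}\min\{P_a^1,P_a^2\}\Big]\le4e^{-(C_1+2)yI}.$$

**Remark 1.** Each of the two densities in Lemma 3 is independent of the samples that define the other. This lets us validate the output although the attacker knows both sets of samples.

### C. Main theorem

Let $K_*$ be the largest $K\ge1$ satisfying

$$K^2\le\Gamma_K\min\Big\{1,\frac p{nK^2}\Big\},\tag{5}$$

and let $K_*=1$ if there is none. The right-hand side divided by $K^2$ is continuous, nonincreasing and tends to zero, so $K_*$ is well defined.

**Theorem 1.** *Under Assumptions 1–3 and (4), for every dimension $p\ge1$,*

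$$\boxed{\ \mathcal E^*\asymp\big(\alpha K_*+\alpha^2K_*^2\big)\frac{\delta^2}{\mu}.\ }$$

*The lower bound holds even if the Byzantine workers only forge their samples and then follow the protocol.*

The upper bound follows from the guarantees of the two methods.

**Theorem 2.** *Let Assumptions 1–3 hold. If $J\ge\sigma^2/\delta^2$, then in every dimension Algorithm 1 satisfies*

$$\mathbb E[F(\hat x)-F^*]\lesssim\frac1\mu\Big[\frac{\delta^2}s+\min\big\{\kappa s\alpha^2\delta^2,\ \sqrt s\,\alpha\sigma\delta\big\}\Big].\tag{6}$$

*If (4) holds, then Algorithm 2 satisfies $\mathbb E[F(\hat x)-F^*]\lesssim\varepsilon_K$.*

Table I solves (5) in two regimes, with $\Gamma:=\min\{\kappa,\sigma/\delta\}$.

**Table I.** Order of the optimal error, in units of $\delta^2/\mu$.

| Setting | Error |
|---|---|
| Training error [3], [4] | $\alpha$ |
| Test error, unforeseen fresh samples [6] | $\alpha$ |
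| Test error, $p\ge\kappa n$ | $\alpha+\min\{\alpha\sqrt\kappa+\alpha^2\kappa,\ (\alpha\sigma/\delta)^{2/3}+\alpha\sigma/\delta\}$ |
| Test error, constant $\alpha$, any $p$ | $1+\min\{\Gamma,\ \sqrt{\Gamma p/n}\}$ |

For example, take a constant $\alpha$, $\kappa\ge\sigma/\delta\ge1$ and large $p$. The minimax test error is then of order $\sigma\delta/\mu$: it scales with the *product* of the two variations. In general, (5) shows that the floor $\alpha\delta^2/\mu$ carries over to the test error exactly when

$$\min\Big\{\kappa,\frac{\sigma}{\sqrt\alpha\,\delta}\Big\}\cdot\min\Big\{1,\frac pn\Big\}=O(1).$$

In [1] the inner variation is bounded only in mean square. Under that assumption even a tiny inner variation has the full effect.

**Theorem 3.** *Replace Assumption 3 by $\mathbb E_{z\sim\mathcal D_w}\|\nabla\ell(x;z)-\nabla F_w(x)\|^2\le\sigma^2$ for all $x$ and all regular $w$, where $\sigma>0$. If $J\ge\max\{\kappa,\sigma^2/\delta^2\}$ and $p\ge C\kappa n\log(\kappa n(1+\delta/\sigma))$, then*

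$$\mathcal E^*\asymp\big(\alpha\sqrt\kappa+\alpha^2\kappa\big)\frac{\delta^2}\mu .$$

*Algorithm 1 attains this order with $s=\max\{1,\lfloor1/(3\alpha\sqrt\kappa)\rfloor\}$.*

**Remark 2.** The lower bounds concern the expected error and the worst cost in the class. The hard samples have exponentially long descriptions. We do not claim the same bounds for a particular model such as softmax regression.

## V. Conclusions

Against omniscient Byzantine workers, the inner variation can be eliminated from the training error but not, in general, from the test error. We have determined the resulting floor in every dimension. In high dimension, resampling and the geometric median attain it, provided that the groups train in isolation and the resampling size balances the two terms of (6). It remains open to make Algorithm 2 efficient, to weaken (4), and to find the sharp behavior as $\alpha$ approaches $1/2$.

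## Appendix A: Proof of Lemma 1

Let $\mathcal C$ be the set of clean groups, so that $|\mathcal C|\ge W-sB\ge2W/3$. For $g\in\mathcal C$ put $\tilde F_g=\sum_wM_{gw}F_w$ and $e_g=\tilde F_g(x_g)-\min\tilde F_g$. Let $\bar e=\frac1W\sum_{g\in\mathcal C}e_g$.

**Outer variation.** The vectors $\nabla F_w(x)-\nabla F(x)$, extended by zero on $\mathcal B$, sum to zero. Applying Property 2 to each coordinate gives, for all $x$,

$$\frac1W\sum_{g\in\mathcal C}\|\nabla\tilde F_g(x)-\nabla F(x)\|^2\le\frac{4\delta^2}s.\tag{7}$$

**Inner variation.** Fix $g\in\mathcal C$. For a sample $i=(w,j)$, put $\omega_i=M_{gw}/J$ and $\Delta_i=\ell(\cdot;z_i)-F_w$. Let $x^{(i)}$ minimize $\tilde f_g-\omega_i\Delta_i$. This point is independent of $z_i$, so $\mathbb E\Delta_i(x^{(i)})=0$. Strong convexity gives

$$\|x_g-x^{(i)}\|\le\omega_i\|\nabla\Delta_i(x^{(i)})\|/\mu.\tag{8}$$

Since $\mathbb E\tilde f_g(x_g)\le\min\tilde F_g$ and $\Delta_i$ is $\sigma$-Lipschitz,

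$$\mathbb Ee_g\le\sum_i\omega_i\,\mathbb E[\Delta_i(x^{(i)})-\Delta_i(x_g)]\le\frac{\sigma^2}{\mu J}\sum_wM_{gw}^2.\tag{9}$$

Property 2 and $s\le W$ give $\|M\|_F^2\le1+4W/s\le5W/s$. Hence $\mathbb E\bar e\le5\delta^2/(\mu s)$.

**The radius.** Put $r^2=\frac1W\sum_{g\in\mathcal C}\|x_g-x^*\|^2$. By strong convexity,
$$\|x_g-x^*\|\le\sqrt{2e_g/\mu}+\|\nabla\tilde F_g(x^*)\|/\mu .$$
With (7), this gives $\mathbb Er^2\lesssim\delta^2/(\mu^2s)$.

Property 1 gives $\|x_{\rm med}-x^*\|\le6r$. At most $W/9$ clean models are farther than $3r$ from $x^*$. So more than half of all models lie within $9r$ of $x_{\rm med}$, and therefore all models in $\mathcal K$ do. Thus $\rho\le36s\alpha r$, which proves the bound on $\mathbb E\rho^2$.

**The good point.** Let $\mathcal A=\mathcal K\cap\mathcal C$, so that $|\mathcal A|\ge W/6$. Let $\bar x$ be the average of the models in $\mathcal A$. Then

$$\|x^0-\bar x\|=\frac1{|\mathcal K|}\Big\|\sum_{g\in\mathcal K\setminus\mathcal A}(x_g-\bar x)\Big\|\le\frac{2sB}{W}\cdot2\max_{g\in\mathcal K}\|x_g-x_{\rm med}\|=\rho.$$

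For $g\in\mathcal A$, convexity gives

$$\tilde F_g(\bar x)\le\tilde F_g(x^*)+e_g+\langle\nabla\tilde F_g(\bar x),\bar x-x_g\rangle.$$

Average over $\mathcal A$, and let $\tilde F_{\mathcal A}$ be the average cost. The vectors $\bar x-x_g$ sum to zero and have norm at most $18r$. We may therefore subtract $\nabla F(\bar x)$ from each gradient and apply (7) at $\bar x$. This yields

$$\tilde F_{\mathcal A}(\bar x)-\tilde F_{\mathcal A}(x^*)\lesssim\bar e+r\delta/\sqrt s.$$

By (7), $F-\tilde F_{\mathcal A}$ is $C\delta/\sqrt s$-Lipschitz, and $\|\bar x-x^*\|\le15r$. Hence $F(\bar x)-F^*\lesssim\bar e+r\delta/\sqrt s$. Taking expectations completes the proof. ∎

Exact minimization was used only to bound $\mathbb E\bar e$. By smoothness, a mean-square distance $\delta^2/(L\mu s)$ from the exact group minimizers suffices.

## Appendix B: Proofs of Lemmas 2 and 3

Write $t=t_K$ and $\nu=\nu_K$. For weights $a$ supported on $\mathcal R$, let $F_a=\sum_wa_wF_w/|a|$. Let $x_a$ be its minimizer and $Q_a\propto e^{-\lambda F_a}$ its Gibbs density. Put $d_w=\nabla F_w-\nabla F$, and let $\|\cdot\|_Q$ be the norm of $L^2(Q)$.

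An admissible $a$ has $|a|\ge W/6$ and $W-|a|\le3tW$. If it is supported on $\mathcal R$, then $\sum_{w\in\mathcal R}d_w=0$ and Cauchy–Schwarz give

$$\|\nabla F_a-\nabla F\|=\frac1{|a|}\Big\|\sum_{w\in\mathcal R}(1-a_w)d_w\Big\|\le11\sqrt t\,\delta\quad\text{everywhere.}\tag{10}$$

There are at most $(m+1)^W\le e^I$ admissible vectors. Also $I\ge\max\{1/\alpha,\log n\}$.

### Proof of Lemma 2

**A reference density.** Put $\eta=\delta\sqrt{12/t}$. On the compact convex set $\{a\in[0,1]^{\mathcal R}:|a|\ge R-tW/12\}$, consider the map with coordinates

$$a\mapsto\frac{\eta}{\max\{\eta,\|d_w\|_{Q_a}\}},\qquad w\in\mathcal R.$$

It is continuous, because each $d_w$ is bounded and $Q_a$ is continuous in total variation. By Assumption 2, at most $tW/12$ of the norms exceed $\eta$, so the map preserves the set. Brouwer's theorem gives a fixed point $a^0$. The density $Q:=Q_{a^0}$ does not depend on the samples, and $a_w^0\|d_w\|_Q\le\eta$ for all $w\in\mathcal R$.

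**The event.** Let $Z$ be the largest of the quantities

$$\frac1W\sum_{w\in\mathcal R}\|\nabla f_w^h-\nabla F_w\|_Q,\qquad\|\nabla f_a^1-\nabla F_a\|_{Q_a},\qquad\|\nabla f_a^2(x_a)\|,$$

over $h=1,2$ and admissible $a$ supported on $\mathcal R$. Each has mean at most $C\sigma/\sqrt J$. Each changes by at most $C\sigma/n$ when one sample changes. McDiarmid's inequality and a union bound give an event $\mathcal G_y$, of probability at least $1-e^{-y}$, on which

$$Z\lesssim\sigma\sqrt{y\log(m+1)/J}\lesssim\sigma\sqrt{y/(\alpha J)}.$$

By (4) and (2), on this event

$$Z\lesssim\sqrt y\,\nu,\qquad \sigma Z\lesssim\sqrt y\,\alpha\delta^2\le\sqrt y\,K^2\nu^2.\tag{11}$$

**The mass.** Given $\mathcal B'$, round $a^0$ down to multiples of $1/m$ and set it to zero on $\mathcal B\cup\mathcal B'$. The resulting vector $a$ loses at most $5B/4$ of the weight of $a^0$, so it is admissible. Put $\gamma_w=a_w/|a|-a_w^0/|a^0|$. Then

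$$F_a-F_{a^0}=\sum_{w\in\mathcal R}\gamma_w(F_w-F).$$

We have $|\gamma_w|\le6a_w^0/W$ on $\mathcal B'$, and $|\gamma_w|\lesssim\alpha/W$ elsewhere. Consequently,

$$\|\nabla F_a-\nabla F_{a^0}\|_Q\lesssim\alpha\eta+\alpha\delta\lesssim\nu,\qquad\sum_w\gamma_w^2\lesssim\frac\alpha W.$$

For a function $\varphi$, write $[\varphi]=\varphi-\mathbb E_Q\varphi$. For $h=1,2$,

$$\log\frac{Q}{P_a^h}=\mathrm{KL}(Q\|P_a^h)+\lambda\,[f_a^h-F_{a^0}].\tag{12}$$

On $\mathcal G_y$, Property 3(b) bounds the first term by $C\lambda(\nu+Z)^2/\mu\lesssim yI$. The second term is bounded, for all $\mathcal B'$ and $h$ at once, by

$$\Phi:=C\lambda\Big(\frac\alpha W\sum_{w\in\mathcal R}[F_w-F]^2\Big)^{1/2}+\frac{6\lambda}W\sum_{h=1}^2\sum_{w\in\mathcal R}\big|[f_w^h-F_w]\big|.$$

Property 3(a), Assumption 2 and (11) give

$$\mathbb E_Q\Phi\lesssim\sqrt{\lambda/\mu}\,(\sqrt\alpha\,\delta+Z)\lesssim\sqrt{I/\alpha}+\sqrt{yI}\lesssim yI.$$

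By Markov's inequality, there is a set of $Q$-measure at least $1/2$ on which (12) is at most $CyI$ for all $\mathcal B'$ and $h$. On that set $q\ge e^{-CyI}Q$. Integrating proves the lemma. ∎

### Proof of Lemma 3

Put $u=(C_1+2)yI$ and $e(x)=F_a(x)-F_a(x_a)$. Condition on the first sample sets and write $P=P_a^1$. Index the regular samples of the second sets by $i$. Their weights $\omega_i$ in $f_a^2$ sum to one and are at most $18/n$. Define

$$D_i(x)=\ell(x;z_i)-\ell(x_a;z_i)-\langle\nabla\ell(x_a;z_i),x-x_a\rangle\ge0,\qquad c_i=\mathbb E_PD_i.$$

Let $\mathbb E_i$ denote expectation over $z_i$. Then $\sum_i\omega_i\mathbb E_iD_i=e$ and $\sum_i\omega_i\mathbb E_ic_i=\mathbb E_Pe$.

**Truncation.** Let

$$b=\min\Big\{\frac{4Lu}{\lambda\mu},\ 8\sigma\sqrt{\frac u{\lambda\mu}}\Big\}\lesssim\frac{y\,\Gamma_K\nu^2}\mu.$$

We construct nonnegative functions $U_i,r_i$ of $(x,z_i)$ with two features. For fixed $x$, the variable $U_i$ lies in a fixed interval of length $b$. Moreover,

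$$D_i-2c_i-r_i\le U_i\le D_i+r_i,\qquad\mathbb E_Pr_i\le be^{-2u}.\tag{13}$$

Suppose first that $b$ equals the first term of the minimum. Since $\|\nabla D_i\|^2\le2LD_i$, the function $\xi_i=\sqrt{D_i}-\mathbb E_P\sqrt{D_i}$ is $\sqrt{L/2}$-Lipschitz. Also $D_i\le2c_i+2(\xi_i)_+^2$. Take

$$U_i=\min\{(D_i-2c_i)_+,b\},\qquad r_i=\big(2(\xi_i)_+^2-b\big)_+.$$

Property 3(c) gives $P(2(\xi_i)_+^2>v)\le e^{-2uv/b}$. Integrating over $v\ge b$ yields (13).

Otherwise, put $\xi_i=D_i-c_i-\mathbb E_i(D_i-c_i)$. This function is $2\sigma$-Lipschitz and has $P$-mean zero. Let $\xi_i'$ be $\xi_i$ clipped to $[-b/2,b/2]$, and take

$$U_i=\big(\mathbb E_i(D_i-c_i)+\xi_i'\big)_+,\qquad r_i=|\xi_i-\xi_i'|.$$

Then $|U_i-(D_i-c_i)_+|\le r_i$. Property 3(c) gives $P(|\xi_i|>v)\le2e^{-8uv^2/b^2}$, and (13) follows again. If $\sigma=0$, then $\xi_i=r_i=0$ and (13) is immediate.

**Validation.** Independent variables $X_i\in[0,H]$ satisfy $\mathbb Ee^{-X_i/H}\le e^{-\mathbb EX_i/(2H)}$. Hence $\sum_i\mathbb EX_i\le2\sum_iX_i+2Hu$ except with probability $e^{-u}$. Adding nonnegative constants to the $X_i$ preserves this inequality. So for each $x$, except with probability $e^{-u}$,

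$$\sum_i\omega_i\mathbb E_iU_i\le2\sum_i\omega_iU_i+\frac{36bu}n.$$

Now draw $x\sim P$ independently of the second sample sets. By (13) and Markov's inequality, $\sum_i\omega_i(r_i+\mathbb E_ir_i)\le b/n$ except with probability $2ne^{-2u}\le2e^{-u}$. Therefore, except with probability $3e^{-u}$,

$$e(x)\le2\mathbb E_Pe+2\sum_i\omega_iD_i(x)+\frac{38bu}n.\tag{14}$$

By Property 3(d), outside a set of $P_a^2$-measure at most $e^{-u}$,

$$\sum_i\omega_iD_i(x)\le f_a^2(x)-\min f_a^2+Z\|x-x_a\|\le\frac{2(p+u)}\lambda+Z\sqrt{\frac{2e(x)}\mu}.\tag{15}$$

Thus the integral of $\min\{P_a^1,P_a^2\}$ over the points violating (14) or (15) has expectation at most $4e^{-u}$.

**The remaining points.** Property 3(b) gives $W_2(Q_a,P)\le Z/\mu$. The function $F_a-f_a^1$ is $\sigma$-Lipschitz. Using Property 3(d) twice,

$$\mathbb E_PF_a\le\Big(\mathbb E_{Q_a}f_a^1+\frac{2p}\lambda\Big)+\mathbb E_{Q_a}(F_a-f_a^1)+\frac{\sigma Z}\mu\le F_a(x_a)+\frac{4p}\lambda+\frac{\sigma Z}\mu.$$

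On $\mathcal G_y$, a point satisfying (14) and (15) therefore has

$$e(x)\lesssim\frac{p+u}\lambda+\frac{\sigma Z+Z^2}\mu+\frac{bu}n\lesssim\frac{y^2\nu^2}\mu\Big(K^2+\Gamma_K\frac In\Big)\lesssim y^2\varepsilon_K.$$

The last step uses $\Gamma_K\log((m+1)J)/J\lesssim\sigma/(\alpha\delta\sqrt J)\le1$, which follows from (4).

Finally, (10) gives $F(x)-F^*\le e(x)+11\sqrt t\,\delta\|x-x^*\|$. By strong convexity and (2), $F(x)-F^*\lesssim e(x)+t\delta^2/\mu\lesssim y^2\varepsilon_K$. This proves the lemma for a suitable $C_2$. ∎

## Appendix C: Proof of Theorem 2

**Algorithm 1.** Let $\bar x$ be the point of Lemma 1. The output lies within $2\rho$ of $\bar x$. Smoothness and $\|\nabla F\|^2\le2L(F-F^*)$ give

$$F(\hat x)-F^*\le2(F(\bar x)-F^*)+4L\rho^2.\tag{16}$$

By Property 1, Assumption 3 and (7), the median in Step 3 differs from $\nabla F(x^j)$ by at most $\zeta:=6(\sigma+2\delta/\sqrt s)$. Smoothness, convexity and the optimality condition of the projection then give

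$$F(x^{j+1})\le F(\bar x)+\frac L2\big(\|x^j-\bar x\|^2-\|x^{j+1}-\bar x\|^2\big)+\zeta\|x^{j+1}-\bar x\|.$$

Averaging over the $\lceil\kappa\rceil$ steps yields

$$F(\hat x)\le F(\bar x)+\mu\rho^2/2+2\zeta\rho.\tag{17}$$

Take expectations in (16) and (17), and apply Lemma 1 and $s\alpha\le1/3$. This proves (6).

**Algorithm 2.** Choosing $\mathcal B'\supseteq\mathcal B$ shows that $q\le\sum_a\min\{P_a^1,P_a^2\}$, where $a$ runs over the admissible vectors supported on $\mathcal R$. Lemmas 2 and 3 give, for all $y\ge1$,

$$\Pr\big(F(\hat x)-F^*>C_2y^2\varepsilon_K\big)\le e^{-y}+e^{C_1yI}\cdot e^I\cdot4e^{-(C_1+2)yI}\le5e^{-y}.$$

Integrating this tail completes the proof. ∎

## Appendix D: The Lower-Bound Construction

**Lemma 4.** *Let $K\ge2$ be an integer and $\theta\in(0,1)$. Put $\tau=\nu_K/(32\mu)$ and $N=\lceil(1-\theta)^{-n}\rceil$. Suppose that*

$$0<G\le\min\{(L-\mu)\tau,\ K^2\nu_K/\theta\},\qquad X:=\frac p{2^{11}K^2}\ge\log(8N).$$

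*Then there are a cost, a random instance satisfying Assumptions 1 and 2, and a sample-forging attack under which every method has expected test error at least $\theta G\tau/8$. At every point, the gradient noise has norm at most $2G$ and variance at most $4G^2(p+1)(1-\theta)$.*

*Proof.* Write $\nu=\nu_K$.

**The cost.** A sample is a pair $(v,U)$, where $v\in\mathbb R^p$ and $U$ is a finite set of unit vectors. Define

$$\ell(x;v,U)=\frac\mu2\|x\|^2-\langle v,x\rangle+h_U(x),$$

$$h_U(x)=\min_{x'}\Big\{G\max_{u\in U}(\langle u,x'\rangle-\tau)_++\frac{L-\mu}2\|x-x'\|^2\Big\},$$

with $h_\emptyset=0$. As a Moreau envelope, $h_U$ is convex, $G$-Lipschitz and $(L-\mu)$-smooth, so Assumption 1 holds. For every $u\in U$,

$$0\le\psi(\langle u,x\rangle-\tau)\le h_U(x)\le G\sum_{u'\in U}(\langle u',x\rangle-\tau)_+,\tag{18}$$

where $\psi(r)=\max_{0\le g\le G}\{gr-g^2/(2(L-\mu))\}$. The function $\psi$ is convex and nondecreasing, and $\psi(\tau)\ge G\tau/2$.

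**The instance.** If $KB\le W$, fix $k=K$ disjoint blocks of $B$ workers and put $\pi=(K-1)B/(W-B)\ge K\alpha/2$. Otherwise, partition all workers into $k=\lceil W/B\rceil\le K$ blocks of size at most $B$ and put $\pi=1$.

A uniformly random block $T$ is Byzantine. In both cases, $\pi$ is the fraction of regular workers that belong to a block. Set

$$A=\frac{K\nu}{2\pi},\qquad\beta=\frac{k\nu}{2\pi}\le A.$$

Draw $(v_i)_{i\ne T}$ from the rotation-invariant law on tuples satisfying

$$\langle v_i,v_j\rangle=A^2+\beta^2\mathbf 1\{i=j\}.\tag{19}$$

Independently, draw $N$ independent uniform unit vectors $u_1,\dots,u_N$. A regular worker always has $v=v_i$ if it belongs to block $i$, and $v=0$ if it belongs to no block. In each sample, $U$ contains each $u_l$ independently with probability $\theta$.

The function $H=\mathbb E_Uh_U$ is common to all regular workers. In the first case the outer variation is at most $2\pi A^2\le\delta^2$. In the second case it is at most $\beta^2\le\delta^2$. So Assumption 2 holds.

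The noise has norm at most $2G$ because $h_U$ is $G$-Lipschitz. For the variance, fix $x$ and consider the minimization defining $h_{\{u_1,\dots,u_N\}}(x)$. By Carathéodory's theorem, its optimality condition needs at most $p+1$ of the $u_l$. If $U$ contains these, the minimizer and the gradient are unchanged. This fails with probability at most $(p+1)(1-\theta)$, which gives the variance bound.

**The attack.** The Byzantine workers draw their sets $U$ from the regular law. Let $E$ be the event that some $u_l$ is absent from all $n$ sets. Then

$$\Pr(E)=1-\big(1-(1-\theta)^n\big)^N\ge1-e^{-1}.$$

Outside $E$ they use $v_T=0$. On $E$, let $u$ be the first absent vector. Let $e_T$ be the normalized projection of $u$ onto the orthogonal complement of $\mathrm{span}\{v_i:i\ne T\}$. Let $v'$ be the average of the $v_i$ with $i\ne T$, and put $\phi=A^2/\|v'\|^2<1$. The Byzantine workers use

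$$v_T=\phi v'+\zeta e_T,\qquad\zeta=\sqrt{\beta^2+(1-\phi)A^2}\ge\beta,$$

in all their samples and follow the protocol. Now (19) holds for all $k$ vectors.

**What the method knows.** Work on $E$. Let $\mathcal F$ be generated by $v_1,\dots,v_k$, the index sets of all samples, all $u_l$ other than $u$, and the randomness of the method. The output $\hat x$ is $\mathcal F$-measurable.

Condition on $T$, the index sets and the other $u_l$. The tuple $(v_1,\dots,v_k)$ is then rotation invariant with Gram matrix (19). This determines its law, which does not depend on $T$. Hence $T$ is uniform given $\mathcal F$.

Given $\mathcal F$ and $T$, the vector $e_T$ is known. By the symmetry of $u$, we have $\mathbb E[u\mid\mathcal F,T]=\chi e_T$, where $\chi$ is the mean length of the projection of $u$. The mean length is at least the mean squared length, so $\chi\ge1-(k-1)/p\ge1/2$.

The vector $e_T$ lies in the span of $v_1,\dots,v_k$, and $\langle e_T,v_i\rangle=\zeta\mathbf 1\{i=T\}$. Its average over $T$ therefore has inner product $\zeta/k$ with every $v_i$. The vector $\bar v=\frac1k\sum_iv_i$ has inner product $\|\bar v\|^2\le2A^2$ with every $v_i$. It follows that

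$$\mathbb E[u\mid\mathcal F]=\frac{\chi\zeta}{k}\,\frac{\bar v}{\|\bar v\|^2}.\tag{20}$$

**The error.** Let $\mu x^\circ$ be the average of the vectors $v$ of the regular workers. Then

$$F(\hat x)-F^*\ge F(\hat x)-F(x^\circ)=\frac\mu2\|\hat x-x^\circ\|^2+H(\hat x)-H(x^\circ).\tag{21}$$

On $E$, (19) gives $\langle x^\circ,\bar v\rangle\ge\pi A^2/\mu$. There are two cases, both determined by $\mathcal F$.

- If $\langle\hat x,\bar v\rangle\le\pi A^2/(2\mu)$, then
$$\frac\mu2\|\hat x-x^\circ\|^2\ge\frac{\pi^2A^2}{16\mu}=\frac{K^2\nu^2}{64\mu}\ge\frac{\theta G\tau}2.$$
- Otherwise, (20) gives $\mathbb E[\langle u,\hat x\rangle\mid\mathcal F]\ge\pi\beta/(8k\mu)=2\tau$. A new sample contains $u$ with probability $\theta$. By (18) and Jensen's inequality,
$$\mathbb E[H(\hat x)\mid\mathcal F]\ge\theta\psi(\tau)\ge\frac{\theta G\tau}2.$$

It remains to bound $H(x^\circ)$. The point $x^\circ$ is independent of the $u_l$, and $\|x^\circ\|\le\sqrt2\pi A/\mu\le32K\tau$. The spherical cap bound gives $\Pr(\langle u_l,x^\circ\rangle>r)\le e^{-Xr^2/\tau^2}$. By (18),

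$$\mathbb EH(x^\circ)\le\theta GN\int_\tau^\infty e^{-Xr^2/\tau^2}\,dr\le\theta G\tau Ne^{-X}\le\frac{\theta G\tau}8.$$

The first two terms of (21) are also nonnegative outside $E$. The expected error is therefore at least $\big(\frac{1-e^{-1}}2-\frac18\big)\theta G\tau\ge\theta G\tau/8$. ∎

## Appendix E: Proofs of Theorems 1 and 3

**Upper bound in Theorem 1.** Take $K=K_*$. By definition, $\Gamma_K\min\{1,p/(nK^2)\}\le K^2$.

If $p\le nK^2$, then Algorithm 2 has expected error $\lesssim\varepsilon_K\le2K^2\nu_K^2/\mu$.

Otherwise $\Gamma_K\le K^2$, and we run Algorithm 1 with $s=\max\{1,\lfloor1/(3\alpha K)\rfloor\}$. This choice satisfies $s\alpha\le1/3$ and $1/(6t_K)\le s\le1/t_K$. By (6) and (2), the expected error is $\lesssim(t_K\delta^2+\Gamma_K\nu_K^2)/\mu\le2K^2\nu_K^2/\mu$.

In both cases, (2) gives the claimed order.

**Lower bound in Theorem 1.** We first recall the argument of [3]. Use the cost $\frac\mu2\|x\|^2-\langle v,x\rangle$. Let $B$ workers hold one vector $v$ of norm $\delta/\sqrt\alpha$, and let the others hold $0$. The assumptions hold whether those $B$ workers are regular or Byzantine. The two situations are indistinguishable, and their minimizers are $\sqrt\alpha\,\delta/\mu$ apart. Hence

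$$\mathcal E^*\ge\frac{\alpha\delta^2}{8\mu}.\tag{22}$$

This suffices when $K_*<128$.

Otherwise take $K=\lfloor K_*\rfloor$, which satisfies (5). In particular $\kappa\ge2$ and $\sigma>0$. By (4), $\Gamma_K\le\sigma/(\alpha\delta)\le n$. So (5) implies $p\ge K^4$, and thus $X\ge8$ in Lemma 4. Choose

$$\theta=\min\Big\{\frac12,\frac X{4n}\Big\},\qquad G=\min\Big\{\frac\sigma2,\ (L-\mu)\tau,\ \frac{K^2\nu_K}\theta\Big\}.$$

Then $\log(8N)\le3+2\theta n\le X$, so Lemma 4 applies. Assumption 3 holds since $2G\le\sigma$. By (5),

$$\theta G\gtrsim\nu_K\min\Big\{\Gamma_K\min\Big\{1,\frac p{nK^2}\Big\},\ K^2\Big\}=K^2\nu_K.$$

Hence $\mathcal E^*\ge\theta G\tau/8\gtrsim K^2\nu_K^2/\mu$. Since $K\ge K_*/2$, (2) completes the proof. ∎

**Proof of Theorem 3.** For the upper bound, only the last step of (9) changes. Convexity of $\ell$ and smoothness of $F_w$ give

$$\Delta_i(x^{(i)})-\Delta_i(x_g)\le\|\nabla\Delta_i(x^{(i)})\|\,\|x_g-x^{(i)}\|+\frac L2\|x_g-x^{(i)}\|^2.$$

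Apply (8), the independence of $x^{(i)}$ and $z_i$, and $\omega_i\le1/J$. Then (9) holds with the extra factor $1+\kappa/(2J)\le3/2$. So Lemma 1 and (16) remain valid, and the expected error is $\lesssim(1/s+\kappa s\alpha^2)\delta^2/\mu$. The stated choice of $s$ gives the claim.

For the lower bound, (22) suffices if $\kappa<4$. Otherwise apply Lemma 4 with

$$K=\lfloor\sqrt\kappa\rfloor,\qquad G=(L-\mu)\tau,\qquad1-\theta=\min\Big\{\frac12,\frac{\sigma^2}{4(p+1)G^2}\Big\}.$$

The variance is at most $\sigma^2$, and $G\le K^2\nu_K\le\kappa\delta$. Also $\log(8N)\lesssim n\log(p\kappa(1+\delta/\sigma))$, so the assumption on $p$ ensures $X\ge\log(8N)$. Hence

$$\mathcal E^*\gtrsim\frac{\kappa\nu_K^2}\mu\asymp\big(\alpha\sqrt\kappa+\alpha^2\kappa\big)\frac{\delta^2}\mu.\qquad∎$$
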